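# Convergence exponents of randomised quasi-Monte Carlo for barrier options, with an optimality result for the Brownian bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrambled Sobol' points converge little faster than Monte Carlo on barrier options, and preintegration hardly changes the measured exponent. We ask what the best path construction and the best conditioning directions could achieve. For no-touch options and knock-out calls with $m$ monitoring dates, we find the limiting exponent of the root mean square error whenever it exceeds $-1$, for every linear construction and any number $k$ of preintegrated directions. As $m/(k+1)\to\infty$, the best exponent over all these choices is

$$-\frac12-\frac{1+o(1)}{2\log_2\bigl(m/(k+1)\bigr)},$$

and the Brownian bridge attains it. A fixed gain over the Monte Carlo exponent therefore requires integrating out a fixed fraction of all directions. The same obstruction holds for Asian barrier options. Without preintegration, principal components gain only $1/(2m)$. The proof rests on a sharp sparsity bound for square roots of the Brownian covariance matrix that survives perturbations of low rank.

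## 1 Introduction

A Brownian path observed at $m$ dates can be generated from $m$ independent normal variables by any square root of its covariance matrix. Monte Carlo is indifferent to the choice, but quasi-Monte Carlo is not. A second choice is which Gaussian directions, if any, to integrate out before sampling. For a digital Asian option, one suitable direction moves the convergence exponent from near $-1/2$ to near $-1$.

Barrier options behave differently. Case [1] measures exponents within five hundredths of $-1/2$ under three standard constructions. The Brownian bridge gives the steepest, although its truncation dimension is almost $m$. Integrating out the leading principal component changes the exponent by less than four hundredths, and he leaves open whether other directions do better. These observations suggest optimising the exponent over all constructions and all conditioning subspaces together. We know of no earlier treatment of this problem.

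This paper solves it to leading order, including the constant. It contains:

- A formula for the limiting exponent of any construction after any number of preintegrations, as a minimum over sets of monitoring dates (Section 3).
- Its values for the standard constructions, and an example in which the basis of a degenerate eigenspace changes the limiting exponent (Section 4).
- A proof that the Brownian bridge, with its leading coordinates integrated out, is asymptotically optimal among all constructions and all subspaces of the same dimension (Section 5).
- A sharp lower bound on the row sparsity of any matrix that is close in rank to a square root of the Brownian covariance (Section 5.1).

### 1.1 Related work

*Rates for discontinuous integrands.* He and Wang [2] bound the error of scrambled nets for indicators of regular sets in $d$ dimensions by $O(n^{-1/2-1/(2d)})$. They also give better bounds for partially axis-parallel sets. He [3] and Liu [4] treat discontinuous integrands that are unbounded. For a barrier option under the standard constructions, these upper bounds guarantee a gain in the exponent of order $1/m$. They place no limit on what another construction could achieve.

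*Path constructions.* The Brownian bridge is usually motivated by effective dimension [5]. Papageorgiou [6] and Wang and Sloan [7] show that its advantage depends on the payoff. Ouyang, Guo and Wang [8] prove that on fine grids both the bridge and principal components have favourable effective dimensions. Wang and Tan [9] choose the construction to align a discontinuity with the axes. Our lower bound limits how well the $m$ discontinuities of a barrier can be aligned at once.

*Preintegration and conditioning.* Under monotonicity and regularity conditions, integrating out one variable removes a jump across a single smooth surface [10] and gives an error of $O(n^{-1+\epsilon})$ [11]. For a barrier, kinks remain where the binding date changes [1]. Achtsis, Cools and Nuyens [12] sample one coordinate conditionally on survival, and Glasserman and Staum [13] condition at every step. Section 5.2 explains which of these schemes our bounds cover.

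*Sparse factorisations.* Cheon and Shader [14] show that matrices of Haar type are the sparsest orthogonal matrices with a full column. Such bounds concern the increments of the path, and passing from increments to values loses a factor of two. The interleaving argument of Pătraşcu and Demaine [15] loses the same factor. Binary trees need not give the best constant in problems of this kind, since Fredman [16] improves on them for partial sums. Our proof uses the random sign argument behind Hansel's lemma [17] on one band of scales. The exponent formula uses power counting in the manner of Weinberg [18].

### 1.2 Notation

The sample size is $n=2^M$. There are $m$ monitoring dates and $k<m$ preintegrated directions, so the rule works in dimension $d=m-k$. We write $\varphi_d$ for the standard normal density on $\mathbb R^d$, with $\varphi=\varphi_1$, and $\Phi$ for the univariate distribution function. Every limit in $n$ is taken with the contract and the construction fixed. Appendix A lists the main symbols.

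## 2 The contracts and the rule

### 2.1 Knock-out payoffs

Let $S(t)=S(0)\exp\{(r-\sigma^2/2)t+\sigma W(t)\}$ be observed at $t_i=iT/m$, and put $w=(W(t_1),\dots,W(t_m))$. The asset stays below a barrier $B$ at every date exactly when $w$ lies in the orthant

$$O=\prod_{i=1}^m(-\infty,b_i),\qquad b_i=\frac{\log(B/S(0))-(r-\sigma^2/2)t_i}{\sigma}.$$

Up to discounting, the payoffs are $g(w)\mathbf 1_O(w)$, with a strike $0<K<B$ and

$$
\begin{aligned}
\text{no-touch}:&\quad g=1,\\
\text{call}:&\quad g=(S(T)-K)^+,\\
\text{Asian}:&\quad g=\Bigl(\frac1m\sum_{i=1}^m S(t_i)-K\Bigr)^+ .
\end{aligned}
$$

The third is the barrier contract of [1]. In each case $g$ is continuous and non-negative, and $g(b)>0$.

### 2.2 Path constructions and preintegration

A construction is an $m\times m$ matrix $A$ with $AA^\top=(\min(t_i,t_j))_{i,j}$. Write $A=(A_0\;\,A_1)$, where $A_0$ holds the first $k$ columns. Integrating out the corresponding coordinates leaves

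$$f(z)=\int_{\mathbb R^k}(g\mathbf 1_O)(A_0y+A_1z)\,\varphi_k(y)\,dy,\qquad z\in\mathbb R^d .$$

The case $k=0$ is the plain rule. Since $AU$ is a construction for every orthogonal $U$, this covers every $k$-dimensional conditioning subspace and every orthonormal basis of its complement. We assume that $f$ is evaluated exactly and ignore the cost of doing so.

### 2.3 Figure of merit

The rule averages $f\circ\Phi^{-1}$ over the first $n$ points of a scrambled Sobol' sequence, with any admissible direction numbers. The scramble is either nested uniform or a random linear scramble with a digital shift, both at infinite precision. The two give the same variance [19], and $\mathrm{RMSE}(n)$ denotes its square root.

If $\mathrm{RMSE}(n)=n^{\beta+o(1)}$, we call $\beta$ the limiting exponent. It is then also the limit of the finite-window slope of [1] over the window $2^{M_0},\dots,2^M$, as $M\to\infty$ with $M_0$ fixed.

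## 3 The exponent of a construction

For a set $I$ of dates, let

$$\Lambda_I=\{\lambda\in\mathbb R^m:\ \lambda_i=0\text{ for }i\notin I,\ \ A_0^\top\lambda=0\}.$$

Its elements give the combinations $\lambda\cdot w$ of path values at the dates in $I$ that do not involve the preintegrated coordinates. Let $s(I)$ count the remaining coordinates that these combinations use,

$$s(I)=\#\{j:\ (A_1^\top\lambda)_j\ne0\text{ for some }\lambda\in\Lambda_I\}.$$

For sets with $s(I)>0$, define

$$\gamma(I)=\frac{2|I|-\dim\Lambda_I}{s(I)},\qquad \gamma(A,k)=\min_I\gamma(I).\tag{1}$$

The numerator lies between $|I|$ and $|I|+k$.

**Proposition 1** (proof in Appendix B)**.** Let $A$ be any invertible $m\times m$ matrix and let $\gamma=\gamma(A,k)$.

(a) For the no-touch and call payoffs, $\mathrm{RMSE}(n)=O(n^{-(1+\theta)/2})$ for every $\theta<\min(\gamma,1)$. If $\gamma<1$, then

$$\mathrm{RMSE}(n)=n^{-(1+\gamma)/2+o(1)}.$$

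(b) For the Asian payoff, suppose that $|I|\le m/2$ and $\gamma(I)<1$. Then $\mathrm{RMSE}(n)$ is not $O(n^{-(1+\theta)/2})$ for any $\theta>\gamma(I)$.

Each set $I$ corresponds to the face of $O$ on which the path touches the barrier at those dates. The numerator of (1) measures the smoothness of the singularity that this face leaves in $f$. The denominator is the number of coordinates in which the rule must resolve it.

If each row of $A_1$ has at most $s$ nonzero entries, then $s(I)\le s|I|$, and so

$$\gamma(A,k)\ge 1/s.\tag{2}$$

For $k=0$, a single date with $s$ nonzero entries gives equality. Thus $1/\gamma(A,0)$ is the largest number of nonzero entries in a row of $A$.

## 4 The formula applied to the standard constructions

### 4.1 Increments and the Brownian bridge

The last row of the incremental construction is full, so $\gamma(A,0)=1/m$.

The bridge draws $W(T)$ first and then bisects the index ranges breadth first, in $\lceil\log_2m\rceil$ levels. Its first column is positive. Every other column is positive strictly inside the range it bisects and zero elsewhere. A date lies inside at most one range on each level, and a date filled on the last level lies inside one on every level. Hence

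$$\gamma(A,0)=\frac1{1+\lceil\log_2m\rceil}.$$

### 4.2 Principal components

Column $j$ is proportional to $(\sin i\vartheta_j)_{i\le m}$, where $\vartheta_j=(2j-1)\pi/(2m+1)$ [20, Section 3.1]. The first row is full, so $\gamma(A,0)=1/m$.

Now take $k=1$. The first column has no zero entry, so $\dim\Lambda_I=|I|-1$ and $\gamma(I)\ge3/(m-1)$. For $I=\{1,2\}$, the vector $\lambda=(2\cos\vartheta_1,-1,0,\dots,0)$ lies in $\Lambda_I$. Its product with column $j$ is a nonzero multiple of $\sin\vartheta_j(\cos\vartheta_1-\cos\vartheta_j)$, which vanishes only for $j=1$. Therefore $\gamma(A,1)=3/(m-1)$, and preintegration improves the limiting exponent by about $1/m$.

| Construction | $k$ | Limit, $m=121$ | Limit, $m=256$ | Fitted, $m=121$ | Fitted, $m=256$ |
|---|---|---|---|---|---|
| Incremental | 0 | −0.504 | −0.502 | −0.507 | −0.496 |
| Brownian bridge | 0 | −0.563 | −0.556 | −0.541 | −0.546 |
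| PCA | 0 | −0.504 | −0.502 | −0.534 | −0.537 |
| PCA | 1 | −0.513 | −0.506 | −0.558 | −0.553 |

*Table 1: Limiting exponents for the no-touch and call payoffs, next to the exponents fitted in [1] for the Asian payoff over $n=2^{10},\dots,2^{20}$. The fits in the first three rows pool nine contracts.*

The two halves of Table 1 concern different payoffs, and the limits do not predict slopes over a finite window. Proposition 1(b) does show that the fitted PCA exponents of the Asian payoff cannot persist as $n$ grows.

### 4.3 The eigenbasis for several assets

Take $N\ge2$ independent assets, $m\ge2$ dates, and a no-touch that is lost when any asset reaches its barrier. Proposition 1(a) applies in dimension $Nm$. Each eigenvalue of the covariance has multiplicity $N$, and [1] compares two bases of the eigenspaces.

In the per-asset basis the fullest row has $m$ nonzero entries, so $\gamma=1/m$. In the common basis, one asset loads on the common direction and on every Helmert contrast. The row of its first date is full, so $\gamma=1/(Nm)$. Two principal-component constructions of the same contract can thus have different limiting exponents.

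## 5 The best construction

**Proposition 2** (proof in Appendix C)**.** Let $L=\log_2(m/(k+1))$.

(a) The Brownian bridge satisfies $\gamma(A,k)\ge1/(L+2)$.

(b) For every $\epsilon>0$ there is an $L_0$, depending only on $\epsilon$, with the following property. If $L\ge L_0$, every construction has a set $I$ with $|I|\le m/2$ and $\gamma(I)\le(1+\epsilon)/L$.

Together with Proposition 1, this gives the main result. For the no-touch and call payoffs, the best limiting exponent over all constructions and all $k$-dimensional conditioning subspaces is

$$-\frac12-\frac{1+o(1)}{2\log_2\bigl(m/(k+1)\bigr)}\qquad\text{as }\frac m{k+1}\to\infty,\tag{3}$$

and the bridge attains (3). For the Asian payoff no choice does better than (3).

To leading order, optimal preintegration of $k$ directions has the same effect on the exponent as dividing the number of dates by $k+1$. A bounded number of directions leaves the leading term of the gain unchanged, and $\sqrt m$ directions only double it. An error of $O(n^{-1/2-\alpha})$ with fixed $\alpha>0$ requires $k+1\ge c_\alpha m$ for some $c_\alpha>0$.

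### 5.1 Sparse square roots of the covariance

For $k=0$, the interleaving argument of [15] gives a bound within a factor of two for every $m$. Take sets $I$ and $I'$ with dates $i_1<i_1'<\dots<i_q<i_q'$. Differencing rows and columns turns the matrix $(\min(i_a,i'_{a'}))_{a,a'}$ into a bidiagonal matrix with positive diagonal, so it has rank $q$. The rows of $A$ in $I$ and in $I'$ must therefore share at least $q$ columns,

$$s(I)+s(I')\ge s(I\cup I')+q.$$

Let $l=\lfloor\log_2m\rfloor$ and split the first $2^l$ dates repeatedly into alternate members. Summing over the splits gives $\sum_{i\le2^l}s(\{i\})\ge2^l(1+l/2)$, so $\gamma(A,0)\le2/(l+2)$. At $m=256$, for example, no plain rule has a limiting exponent below $-0.6$.

The next statement removes the factor of two. It also allows a perturbation of low rank, which is how preintegration enters. In Valiant's terminology [21] it is a rigidity bound.

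**Proposition 3** (proof in Appendix D)**.** For every $\epsilon>0$ there is an $L_0$ with the following property. Let $A$ and $X$ be real $m\times m$ matrices with $AA^\top=(\min(i,j))_{i,j}$ and $\operatorname{rank}(A-X)\le\kappa$, where $\kappa\ge1$ and $\log_2(m/\kappa)\ge L_0$. Then some row of $X$ has at least $(1-\epsilon)\log_2(m/\kappa)$ nonzero entries.

Setting the first $\lfloor\kappa\rfloor$ columns of the bridge to zero shows that the constant is sharp.

### 5.2 Conditional sampling

The lower bounds extend to any square-integrable function $\tilde f$ of all $m$ coordinates whose mean over the first $k$ is $f$. The Haar components of $f$ are among those of $\tilde f$, so the tail sum in (4) below can only increase. This covers sampling the first coordinate conditionally on survival and reweighting, as in [12]. It does not cover one-step survival [13], which transforms every coordinate nonlinearly.

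## 6 Conclusions

For no-touch options and knock-out calls, the limiting exponent depends on how many coordinates are needed to express path values and their surviving linear combinations. The Brownian bridge is asymptotically optimal in this respect, before and after preintegration. With many dates, no linear construction and no small conditioning subspace moves the exponent far from $-1/2$.

These results let the sample size grow first, and their error constants depend on the dimension. They do not rank rules at a fixed budget, where preintegration can reduce the error substantially [1]. The threshold $L_0$ produced by the proof is very large. For the Asian payoff we prove only a lower bound on the error, and its curved kink at the strike may slow convergence further. The exact optimum at each finite $m$ remains open.

## Appendix A. Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
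| $n=2^M$ | sample size | $A=(A_0\ A_1)$ | construction |
| $m$ | monitoring dates | $O$ | survival orthant, with vertex $b$ |
| $k$ | preintegrated directions | $\Lambda_I$ | surviving combinations on $I$ |
| $d=m-k$ | dimension of the rule | $s(I)$ | number of coordinates they use |
| $f$ | preintegrated payoff | $\gamma$ | ratio defined in (1) |

Symbols introduced inside a proof are local to it.

## Appendix B. Proof of Proposition 1

The positive constants $c$ and $C$ may depend on the contract, on $A$, on the sequence and on the exponents chosen. They do not depend on $M$ or on the frequency. We write $\hat F(\xi)=\int e^{-\mathrm i\xi\cdot z}F(z)\,dz$.

### B.1 Variance and Haar tails

Let $E_l$ average over dyadic intervals of length $2^{-l}$, with $E_{-1}=0$. For $\ell\in\mathbb N_0^d$, let $\sigma_\ell^2$ be the squared $L^2$ norm of $\bigotimes_j(E_{\ell_j}-E_{\ell_j-1})$ applied to $f\circ\Phi^{-1}$. With $|\ell|=\sum_j\ell_j$, put

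$$\tau(M)=\sum_{|\ell|\ge M}\sigma_\ell^2,\qquad \|f\|_\theta^2=\sum_\ell2^{\theta|\ell|}\sigma_\ell^2 .$$

Owen [22] shows that $\mathrm{RMSE}(n)^2=n^{-1}\sum_{\ell\ne0}\Gamma_\ell\sigma_\ell^2$, where

$$\Gamma_\ell=\frac1n\sum_{i,i'}\ \prod_{j:\ell_j>0}\bigl(2N_{ii'j}(\ell_j)-N_{ii'j}(\ell_j-1)\bigr)$$

and $N_{ii'j}(l)$ indicates that points $i$ and $i'$ share the first $l$ digits of coordinate $j$. For a $(t,M,d)$-net in base two, $\Gamma_\ell=0$ when $0<|\ell|\le M-t$, and $0\le\Gamma_\ell\le2^t3^d$ for all $\ell\ne0$ [23].

A Sobol' sequence also has positive integers $e_1,\dots,e_d$ such that every elementary interval with sides $2^{-e_jq_j}$ contains exactly one of the first $2^{\sum_je_jq_j}$ points [24]. Suppose that $|\ell|\ge M+\sum_je_j$, and take $q_j=\lfloor(\ell_j-1)^+/e_j\rfloor$. Then $\sum_je_jq_j\ge M$, so no two of the first $n$ points share such an interval. Only the terms with $i=i'$ remain, and $\Gamma_\ell=1$. Hence, for a fixed integer $c_0$,

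$$n^{-1}\tau(M+c_0)\le\mathrm{RMSE}(n)^2\le Cn^{-1}\tau(M-c_0).\tag{4}$$

### B.2 Haar norms and Fourier norms

Let $\Pi(\xi)=\prod_j(1+|\xi_j|)$, let $0<\theta<1$ and put $\eta=(1-\theta)/10$. We show that, for every $f\in L^2(\varphi_d)$ and every linear subspace $E\subseteq\mathbb R^d$ with its Lebesgue measure,

$$\|f\|_\theta^2\le C\int_{\mathbb R^d}\Pi(\xi)^\theta\,\bigl|\widehat{fe^{-\eta|z|^2}}(\xi)\bigr|^2d\xi,\tag{5}$$

$$\int_E\Pi(\xi)^\theta\,\bigl|\widehat{f\varphi_d}(\xi)\bigr|^2d\xi\le C\|f\|_\theta^2 .\tag{6}$$

Inequality (6) also holds for $\theta=0$.

First let $d=1$. The Haar characterisation of the Sobolev space of order $\theta/2<1/2$ on the unit interval [25, Chapter 2], written in the variable $z$, is

$$\|f\|_\theta^2\asymp\int f^2\varphi+\iint|f(z)-f(z')|^2\,\mathcal K(z,z')\,dz\,dz',\qquad \mathcal K=\frac{\varphi(z)\varphi(z')}{|\Phi(z)-\Phi(z')|^{1+\theta}}.$$

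By Plancherel's theorem,

$$\int(1+|\xi|)^\theta|\hat F|^2\asymp\int F^2+\iint\frac{|F(z)-F(z')|^2}{|z-z'|^{1+\theta}}\,dz\,dz'.$$

By symmetry we may restrict both double integrals to $|z'|\le|z|$.

Within distance one of $z'$ we have $\varphi\ge ce^{-|z|}\varphi(z')$. Hence

$$|\Phi(z)-\Phi(z')|\ge c\min(1,|z-z'|)\,e^{-|z|}\varphi(z').$$

Since $\varphi(z')\ge\varphi(z)$ and $|z-z'|\le2|z|$, it follows that $\mathcal K\le Ce^{-3\eta z^2}|z-z'|^{-1-\theta}$. For $F=fe^{-\eta z^2}$ we also have $\int f^2\varphi\le\int F^2$ and

$$|f(z)-f(z')|\le e^{\eta z^2}\bigl(|F(z)-F(z')|+|z|\,|z-z'|\,|F(z')|\bigr).$$

Squaring and integrating against $\mathcal K$ gives (5) in one dimension.

For the other direction, let $\psi(z)=e^{-z^2/3}$ and $F=f\psi$. Then $\int F^2\le C\int f^2\varphi$, and the pairs with $|z-z'|>1$ contribute at most $C\int F^2$ to the double integral for $F$. If $|z-z'|\le1$, then $\varphi\le e^{|z|}\varphi(z)$ between the two points, so $\psi(z)^2|z-z'|^{-1-\theta}\le C\mathcal K$. For these pairs,

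$$|F(z)-F(z')|^2\le2\psi(z)^2|f(z)-f(z')|^2+Cf(z')^2\varphi(z')|z-z'|^2 .$$

Therefore

$$\int\Pi(\xi)^\theta\,\bigl|\widehat{fe^{-|z|^2/3}}(\xi)\bigr|^2d\xi\le C\|f\|_\theta^2.\tag{7}$$

This is immediate when $\theta=0$.

The norms in (5) and (7) are Hilbert tensor product norms, and tensor products of bounded operators are bounded. Both inequalities thus hold for every $d$.

Finally, $\widehat{f\varphi_d}=\hat F*\chi$, where $F=fe^{-|z|^2/3}$ and $\chi$ is a Gaussian function. By Cauchy–Schwarz and $\Pi(\xi)\le\Pi(\zeta)\Pi(\xi-\zeta)$, the left side of (6) is at most

$$C\int_{\mathbb R^d}\Pi(\zeta)^\theta|\hat F(\zeta)|^2\int_E\Pi(\xi-\zeta)^\theta\chi(\xi-\zeta)\,d\xi\,d\zeta .$$

The inner integral is bounded uniformly in $\zeta$, so (7) gives (6).

### B.3 Fourier transforms on an orthant

Let $H$ be a function on the closure of $O_I=\prod_{i\in I}(-\infty,b_i)$. Suppose that its mixed derivatives $\partial_UH=\prod_{i\in U}\partial_iH$, for $U\subseteq I$, are continuous with Gaussian decay. Integrating by parts once in each variable of a set $J\subseteq I$ gives

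$$\prod_{i\in J}(-\mathrm i\lambda_i)\int_{O_I}e^{-\mathrm i\lambda\cdot w}H\,dw=\sum_{U\subseteq J}(-1)^{|U|}\int_{\{w_i=b_i,\ i\in J\setminus U\}}e^{-\mathrm i\lambda\cdot w}\,\partial_UH,$$

where the integrals on the right are over faces of $O_I$. The identity remains valid when $H$ has the additional factor $(S(T)-K)^+$, which is a locally Lipschitz function of one variable. Taking $J=\{i:|\lambda_i|>1\}$ gives

$$\Bigl|\int_{O_I}e^{-\mathrm i\lambda\cdot w}H\,dw\Bigr|\le C\prod_{i\in I}(1+|\lambda_i|)^{-1}.\tag{8}$$

Taking $J=I$ and applying the Riemann–Lebesgue lemma to the terms with $U\neq\varnothing$ gives

$$\prod_{i\in I}|\lambda_i|\;\Bigl|\int_{O_I}e^{-\mathrm i\lambda\cdot w}H\,dw\Bigr|\longrightarrow|H(b_I)|\qquad\text{as }\min_{i\in I}|\lambda_i|\to\infty.\tag{9}$$

### B.4 The upper bound

Let $\Lambda=\ker A_0^\top$. Since $A$ is invertible, $\lambda\mapsto\xi=A_1^\top\lambda$ is a bijection from $\Lambda$ onto $\mathbb R^d$. For $w=A_0y+A_1z$ it satisfies $\xi\cdot z=\lambda\cdot w$. Hence

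$$\widehat{fe^{-\eta|z|^2}}(\xi)=\int_Oe^{-\mathrm i\lambda\cdot w}g(w)p_\eta(w)\,dw$$

for a nondegenerate Gaussian function $p_\eta$. For the no-touch and the call, (5) and (8) give

$$\|f\|_\theta^2\le C\int_\Lambda\Pi(A_1^\top\lambda)^\theta\prod_{i=1}^m(1+|\lambda_i|)^{-2}\,d\lambda .$$

Split $\Lambda$ into the cells $2^{\nu_i}\le1+|\lambda_i|<2^{\nu_i+1}$, for $\nu\in\mathbb N_0^m$. Fix a cell and put $I_q=\{i:\nu_i\ge q\}$ for $q\ge1$, so that $|\nu|=\sum_q|I_q|$.

To bound its volume, regard the $\lambda_i$ as linear forms on $\Lambda$. Scan them in order of increasing $\nu_i$ and keep each one that is independent of those already kept. The forms with $i\notin I_q$ have common kernel $\Lambda_{I_q}$, so exactly $\dim\Lambda_{I_q}$ of the kept indices lie in $I_q$. Using the kept forms as coordinates, the cell has volume at most $C2^{\sum_q\dim\Lambda_{I_q}}$.

To bound $\Pi$, let $q_j$ be the number of $q\ge1$ for which $\xi_j$ does not vanish identically on $\Lambda_{I_q}$. These spaces decrease with $q$, so $\xi_j$ vanishes on $\Lambda_{I_{q_j+1}}$. It is therefore a combination of the forms $\lambda_i$ with $\nu_i\le q_j$, and $1+|\xi_j|\le C2^{q_j}$ on the cell. Moreover $\sum_jq_j=\sum_qs(I_q)$. The constants are uniform because there are finitely many sets of dates.

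For $0<\theta<\min(\gamma,1)$, definition (1) gives

$$\theta s(I)+\dim\Lambda_I-2|I|\le-(1-\theta/\gamma)|I|$$

for every $I$. The cell thus contributes at most $C2^{-(1-\theta/\gamma)|\nu|}$, which is summable over $\nu$. Hence $\|f\|_\theta<\infty$ and $\tau(M)\le C2^{-\theta M}$. By (4), this proves the upper bound in (a).

### B.5 The lower bounds

Fix $I$ with $s=s(I)>0$. Removing the dates at which all of $\Lambda_I$ vanishes leaves $\Lambda_I$ unchanged and does not increase $\gamma(I)$, so assume there are none. Let $p$ be the density of $w$. For $\lambda\in\Lambda_I$,

$$\widehat{f\varphi_d}(A_1^\top\lambda)=\int_{O_I}e^{-\mathrm i\lambda_I\cdot w_I}H_I(w_I)\,dw_I,\qquad H_I(w_I)=\int_{O_{I^c}}g\,p\;dw_{I^c}.$$

We have $H_I(b_I)>0$ because $g\ge0$ is continuous and $g(b)>0$. For the no-touch and the call, $H_I$ satisfies the conditions of Section B.3.

The same is true for the Asian payoff when $|I|\le m/2$. Substitute $x_j=S(t_j)/m$ for $j\notin I$ and put $v=\sum_{i\in I}S(t_i)/m$. Then

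$$H_I=\int_{(0,B/m)^{I^c}}\Bigl(v+\sum_jx_j-K\Bigr)^+\tilde p(w_I,x)\,dx .$$

The density $\tilde p$ extends smoothly by zero to the faces $x_j=0$, and each of its derivatives is $O(e^{-c|w_I|^2})$. Treat $v$ as a separate variable. A derivative of the first factor in $v$ equals its derivative in any $x_j$. Integration by parts in $x_j$ turns it into two integrals of the original form, one with $\partial_j\tilde p$ and one over the face $x_j=B/m$. Using a new $j$ each time, this can be done $m-|I|\ge|I|$ times, with continuous results. Derivatives in $w_I$ at fixed $v$ fall on $\tilde p$. By the chain rule, $H_I$ is of class $C^{|I|}$ and its derivatives have Gaussian decay.

Choose a closed ball $\mathcal B$ in $\Lambda_I$ on which no $\lambda_i$ with $i\in I$ vanishes, and on which none of the $s$ forms $\xi_j$ counted by $s(I)$ vanishes. Let $\mathcal B_\omega=\omega A_1^\top\mathcal B$, a subset of $E=A_1^\top\Lambda_I$ of volume $c\,\omega^{\dim\Lambda_I}$. On this set $\Pi(\xi)\ge c\,\omega^s$. For large $\omega$, (9) also gives $|\widehat{f\varphi_d}|\ge c\,\omega^{-|I|}$ there. For any decomposition $f=f_1+f_2$, inequality (6) now yields

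$$c\,\omega^{-\gamma(I)s}\le\int_{\mathcal B_\omega}|\widehat{f\varphi_d}|^2\le C\omega^{-\theta s}\|f_1\|_\theta^2+C\|f_2\|_0^2 .\tag{10}$$

With $f_2=0$ and $\omega\to\infty$, this shows that $\|f\|_\theta=\infty$ for $\gamma(I)<\theta<1$. By (4), a bound $\mathrm{RMSE}(n)^2=O(n^{-1-\theta'})$ would make $\|f\|_\theta$ finite for every $\theta<\theta'$. This proves (b).

For (a), let $\gamma<1$ and let $I$ attain the minimum in (1). Fix $\theta\in(\gamma,1)$ and $\delta>0$, and choose $\gamma'\in(0,\gamma)$ with $\gamma-\gamma'<(\theta-\gamma)\delta$. Let $f_1$ collect the Haar components with $|\ell|<M$. Then $\|f_2\|_0^2=\tau(M)$, and by Section B.4,

$$\|f_1\|_\theta^2\le2^{(\theta-\gamma')M}\|f\|_{\gamma'}^2\le C2^{(\theta-\gamma')M}.$$

Take $\omega^s=2^{(1+\delta)M}$ in (10). The left side is $c\,2^{-\gamma(1+\delta)M}$, and the first term on the right is $O(2^{-(\gamma'+\theta\delta)M})$, which is of smaller order. Thus $\tau(M)\ge c\,2^{-\gamma(1+\delta)M}$ for all large $M$. Since $\delta$ is arbitrary, (4) completes the proof. ∎

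## Appendix C. Proof of Proposition 2

For $k=0$, the rows of the bridge have at most $1+\lceil\log_2m\rceil\le L+2$ nonzero entries. For $k\ge1$, the first $k$ columns include the terminal column and the first $\lfloor\log_2k\rfloor$ levels. Each row of $A_1$ then has at most $\lceil\log_2m\rceil-\lfloor\log_2k\rfloor\le L+2$ nonzero entries. Part (a) follows from (2).

For (b), rescale so that $AA^\top=(\min(i,j))$. Choose a set $J$ of $k$ dates whose rows in $A_0$ are linearly independent. For each date $i$ there is a vector $\lambda^{(i)}\in\Lambda_{J\cup\{i\}}$ that differs from the $i$-th unit vector only on $J$. Let $\tilde A$ have the rows $(\lambda^{(i)})^\top A$. Its first $k$ columns vanish, and $\operatorname{rank}(A-\tilde A)\le k$.

Say that a set $I_0$ covers a column if $\tilde A$ has a nonzero entry in that column and in a row of $I_0$. Then $s(J\cup I_0)$ is at least the number of covered columns.

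Fix $\delta\in(0,1)$, and put $s_0=(1-\delta)L$ and $q=\lceil(k+1)/\delta\rceil$. Start with $I_0=\varnothing$. While fewer than $qs_0$ columns are covered and some row has more than $s_0$ nonzero entries in uncovered columns, add that row to $I_0$. This stops after at most $q$ steps.

Suppose that it stops with fewer than $qs_0$ columns covered. Setting them to zero in $\tilde A$ gives a matrix $X$ with at most $s_0$ nonzero entries per row. For large $L$,

$$\operatorname{rank}(A-X)\le k+qs_0\le(k+1)L^2 .$$

Proposition 3 then gives $s_0\ge(1-\delta/2)(L-2\log_2L)$, which is false for large $L$.

Hence $I=J\cup I_0$ has $s(I)\ge qs_0$. For large $L$ it also has $|I|\le q+k\le m/2$, and

$$\gamma(I)\le\frac{q+2k}{qs_0}\le\frac{1+2\delta}{(1-\delta)L}.$$

Taking $\delta$ small proves (b). ∎

## Appendix D. Proof of Proposition 3

Let $s$ be the largest number of nonzero entries in a row of $X$, and let $L=\log_2(m/\kappa)$. We may assume that $1\le s\le L$. Fix $0<\delta\le1/4$. All estimates below are for $L\to\infty$ with $\delta$ fixed, and are uniform in $m$, $\kappa$, $A$ and $X$.

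The proof selects a band of column sizes that holds few entries, and then many disjoint increments whose coefficients in that band agree in sign. A spectral argument bounds the number of such increments by a multiple of $\kappa_2$, an upper bound for the number of columns above the band.

Regard each column $\phi_c$ of $X$ as a function on $\{1,\dots,m\}$ with $\phi_c(0)=0$, and put $\nabla\phi(i)=\phi(i)-\phi(i-1)$. The matrix $\nabla A$ is orthogonal, and $\nabla X$ has at most $2L$ nonzero entries per row. If a matrix $Q$ has at most $a$ nonzero entries per row and squared column norms at most $a'$, then Cauchy–Schwarz in each row bounds its operator norm by

$$\|Q\|^2\le aa'.\tag{11}$$

### D.1 Removing columns of large energy

Suppose that $N$ columns have $\|\nabla\phi_c\|^2>2$. After these vectors are normalised, their Gram matrix has trace $N$ and, by (11), norm at most $2L$. At least $N/(4L)$ of its eigenvalues therefore exceed $1/2$. Undoing the normalisation, $\nabla X$ has at least $N/(4L)$ singular values above $1$. It has at most $\kappa$ of them, because it differs from an orthogonal matrix by rank at most $\kappa$. Thus $N\le4L\kappa$.

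Set these columns to zero. From now on,

$$\|\nabla\phi_c\|^2\le2,\qquad\|\nabla X\|^2\le4L,\qquad\operatorname{rank}(A-X)\le\kappa_1:=5L\kappa .$$

A run of a column is a maximal interval of dates on which the column is nonzero. For a date $i$ in a run $J$,

$$\phi_c(i)^2\le|J|\sum_{j\in J}\nabla\phi_c(j)^2 .\tag{12}$$

### D.2 Choosing the scales

Put $P=2^{\lceil\sqrt L\rceil}$ and $h=\lceil L^2\rceil$. The number of integers $a$ with $2^{\delta L}\le P^a$ and $P^{a+1}\le2^{(1-\delta)L}$ is

$$N_0=(1-2\delta+o(1))\,\frac{L}{\log_2P}.$$

Let $\nu=s/N_0$. The matrix $X$ has at most $sm$ nonzero entries. For one such $a$, with $R_0=P^a$ and $R_1=P^{a+1}$, the columns whose support size lies in $(R_0,R_1]$ therefore hold at most $\nu m$ of them. Call these the middle columns, and call the others small or large according to their support size. There are at most $\kappa_2:=Lm/R_1$ large columns, and

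$$\kappa_1\le5\cdot2^{-\delta L}\kappa_2 .\tag{13}$$

Next let $p$ run through the first $\lceil1/\delta\rceil$ of the numbers $1,5,25,\dots$. The intervals $(R_1P^{-4p},\,hR_1P^{-p})$ are disjoint, because $h\le P$. Choose $p$ so that the runs of middle columns with length in its interval hold at most $\delta\nu m$ entries. Put

$$u_0=R_1P^{-4p},\qquad u=R_1P^{-p},\qquad H=hR_1,\qquad \mu=\frac{u}{8H}=\frac1{8hP^p}.$$

Since $p$ is bounded in terms of $\delta$, the numbers $u_0\le u\le R_0$ are positive integers and $1/\mu=2^{O(\sqrt L)}$. We also have $L\kappa_1H=o(m)$.

### D.3 The variance missed by the small and middle columns

Let $X_0$ be $X$ with the large columns set to zero, and let $G=(\nabla X_0)(\nabla X_0)^\top$. Then

$$0\preceq G\preceq(\nabla X)(\nabla X)^\top\preceq4L\,\mathrm{Id}.$$

The middle inequality shows that $\mathrm{Id}-G$ has at most $\kappa_1$ negative eigenvalues. Its quadratic form vanishes on the kernel of $(\nabla A-\nabla X_0)^\top$, so it has at most $\kappa_1+\kappa_2$ positive eigenvalues. Write $\mathrm{Id}-G=G_+-G_-$ for its positive and negative parts. Then

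$$0\preceq G_+\preceq\mathrm{Id},\qquad(\mathrm{Id}-G_+)^2\preceq G,\qquad\operatorname{tr}G_-\le4L\kappa_1 .$$

For $1\le x\le m-u$, let $e_x=u^{-1/2}\mathbf 1_{(x,x+u]}$. These unit vectors satisfy $\sum_xe_xe_x^\top\preceq u\,\mathrm{Id}$. We claim that

$$\langle e_x,(\mathrm{Id}-G)e_x\rangle\ge\mu\qquad\text{for all but }o(m)\text{ values of }x.\tag{14}$$

For $0\le t\le m-H$, let $y_t=H^{-1/2}\mathbf 1_{(t,t+H]}$ and $\zeta_t=(\mathrm{Id}-G_+)y_t$. By (12), every entry of $X_0$ has square at most $2R_1$. Hence

$$\sum_t\|\zeta_t\|^2\le\sum_t\langle y_t,Gy_t\rangle=\frac1H\sum_{c\text{ not large}}\ \sum_t\bigl(\phi_c(t+H)-\phi_c(t)\bigr)^2\le\frac{8Lm}{h}.$$

For each $t$, at most $4H\|\zeta_t\|^2$ values of $x$ have $|\langle e_x,\zeta_t\rangle|>\frac12\sqrt{u/H}$. There are therefore at most $32HLm/h$ such pairs $(x,t)$.

If $H\le x\le m-H$, at least $H/2$ values of $t$ satisfy $(x,x+u]\subseteq(t,t+H]$, and for these $\langle e_x,y_t\rangle=\sqrt{u/H}$. So all but $2H+64Lm/h=o(m)$ values of $x$ have some $t$ with $\langle e_x,G_+y_t\rangle\ge\frac12\sqrt{u/H}$. For these $x$,

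$$\langle e_x,G_+e_x\rangle\ge\|G_+e_x\|^2\ge\frac u{4H}=2\mu .$$

Finally, $\sum_x\langle e_x,G_-e_x\rangle\le4L\kappa_1u$, so at most $32L\kappa_1H=o(m)$ values of $x$ have $\langle e_x,G_-e_x\rangle>\mu$. This proves (14).

### D.4 Selecting increments with compatible signs

Write $X_0=X_1+X_2+X_3$. Here $X_1$ holds the small columns, $X_2$ holds the runs of middle columns with length at most $u_0$, and $X_3$ holds the other runs of middle columns.

Let $\mathcal T_x$ be the set of columns in which $X_3$ is nonzero at $x$ or at $x+u$. A run $J$ contributes to at most $|J|+\min(|J|,u)$ of these sets. Separating the runs shorter than $hu$ from the rest, the choice of $p$ gives

$$\sum_x|\mathcal T_x|\le(1+\delta+1/h)\,\nu m\le(1+2\delta)\,\nu m .$$

This is the step that avoids the factor of two between increments and values. By Markov's inequality, at most $(1-\delta)m$ values of $x$ have $|\mathcal T_x|>(1+4\delta)\nu$. At least $\delta m/2$ values therefore satisfy both $|\mathcal T_x|\le(1+4\delta)\nu$ and the inequality in (14).

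Say that two of these values $x$ and $x'$ conflict if $|x-x'|\le u$, or if the support of some small column meets both $\{x,x+u\}$ and $\{x',x'+u\}$. Each value conflicts with at most $2u+4LR_0\le6LR_0$ others. A greedy selection gives at least $\delta m/(14LR_0)$ values with no conflicts.

Let $V_l$ have the rows $e_x^\top\nabla X_l$ for the selected $x$. Row $x$ of $V_3$ is supported in $\mathcal T_x$. Give each column an independent uniform sign, and keep $x$ if every nonzero entry in row $x$ of $V_3$ has the sign of its column. This happens with probability at least $2^{-|\mathcal T_x|}$. For some choice of signs, the set $\mathcal C$ of kept values satisfies

$$|\mathcal C|\ge\frac{\delta m}{14LR_0}\,2^{-(1+4\delta)\nu}.\tag{15}$$

Restrict the matrices $V_l$ to the rows in $\mathcal C$. The vectors $e_x$ with $x\in\mathcal C$ are orthonormal, $V_1V_1^\top$ is diagonal, and $V_3V_3^\top$ has non-negative entries.

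### D.5 Bounding the number of selected increments

The compression of $\mathrm{Id}-G$ to these orthonormal vectors is

$$Y=\mathrm{Id}-V_1V_1^\top-(V_2+V_3)(V_2+V_3)^\top .$$

It has at most $\kappa_1$ negative and at most $\kappa_1+\kappa_2$ positive eigenvalues. Its norm is at most $4L$, and its diagonal entries are at least $\mu$.

A run of length at most $u_0$ contains at most one element of $\mathcal C$. By (12), the rows of $X_2$ indexed by $\mathcal C$ thus form a matrix with squared column norms at most $2u_0$. The same holds for the rows indexed by $\mathcal C+u$. By (11), $\|V_2\|\le2\sqrt{2Lu_0/u}$. We also have $\|V_2+V_3\|\le\|\nabla X\|\le2\sqrt L$. The matrix $Z=\mathrm{Id}-V_1V_1^\top-V_3V_3^\top$ therefore satisfies

$$\|Z-Y\|\le2\|V_2\|\,\|V_2+V_3\|+\|V_2\|^2\le20LP^{-3p/2}\le\mu/4 .$$

The off-diagonal entries of $Z$ are non-positive, and its diagonal part $D$ is at least $\mu/2$. Hence

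$$F=\mathrm{Id}-D^{-1/2}ZD^{-1/2}$$

is symmetric, with non-negative entries and zero diagonal. In particular $\operatorname{tr}(F^3-3F)\ge0$.

The matrix $F$ is within $1/2$ in norm of $\mathrm{Id}-D^{-1/2}YD^{-1/2}$. By Sylvester's law of inertia and Weyl's inequality, $F$ has at most $\kappa_1+\kappa_2$ eigenvalues below $1/2$ and at most $\kappa_1$ above $3/2$. Its norm is at most $10L/\mu$. The polynomial $t^3-3t$ is at most $2$ for $t<1/2$, at most $-1$ on $[1/2,3/2]$, and at most $t^3$ for $t>3/2$. Summing it over the eigenvalues gives

$$0\le2(\kappa_1+\kappa_2)-\bigl(|\mathcal C|-2\kappa_1-\kappa_2\bigr)+\kappa_1(10L/\mu)^3 .$$

Since $(10L/\mu)^3=2^{O(\sqrt L)}$, inequality (13) yields $|\mathcal C|\le4\kappa_2=4Lm/R_1$. Comparing this with (15),

$$2^{(1+4\delta)\nu}\ge\frac{\delta P}{56L^2},\qquad\text{so}\qquad\nu\ge\frac{1-o(1)}{1+4\delta}\log_2P .$$

It follows that

$$s=\nu N_0\ge\Bigl(\frac{1-2\delta}{1+4\delta}-o(1)\Bigr)L .$$

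Choosing $\delta$ small in terms of $\epsilon$, and then $L_0$ large, completes the proof. ∎
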